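# On what the return times to an atom can certify about the convergence of a positive reversible Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several methods of convergence diagnosis use only the moments at which a Markov chain visits an atom. We ask how good such a method can be when the law of the return time is known exactly. For ergodic reversible chains with nonnegative spectrum, the answer is given by the birth-and-death chain with the same return law. If $d$ and $d_*$ are the total variation distances from stationarity of the two chains, both started in the atom, then $d(2n)\le 20\sqrt{d_*(n)}$ for every $n$. Neither the factor 2 nor the square root can be improved. The bound does not involve the size of the state space or the mass of the atom. We also treat other starting points, given the law of the first visit.

**Keywords:** convergence diagnosis, Markov Chain Monte Carlo, atom, return time, birth-and-death chain, orthogonal polynomials, Blaschke product.

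## 1. Introduction

A user of MCMC has to choose a number of steps $n_{\rm stat}$ after which the chain is close to its stationary law $\pi$. Romaniuk (2007, Lemmas 4 and 5) derives such a number from the visits to an atom $\mathcal A$. His bound depends only on the law of the first visit and the law of the return time, and he suggests that it might be improved. We ask how far any improvement can go. *Among all chains whose visits to the atom have a given law, which one converges most slowly?*

Without structural assumptions little can be certified. Let $p=\pi(\mathcal A)$. The chain which records the time since the last visit has the prescribed return law, and none of its states has stationary mass above $p$. After $n$ steps from the atom, its distance from stationarity is therefore at least $1-(n+1)p$.

We consider reversible chains with nonnegative spectrum. This class contains independent Metropolis–Hastings samplers, random scan Gibbs samplers and all lazy reversible chains. Let $d(n)$ be the total variation distance after $n$ steps from the atom, and let $u_n$ be the $n$-step return probability. The classical $L^2$ bound (see, e.g., Diaconis and Stroock, 1991) is

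$$d(n)\le \tfrac12\sqrt{u_{2n}/p-1}. \tag{1}$$

Baxendale (2005) and Jerison (2019) obtain convergence rates for this class from the tail of a regeneration time, the latter by estimating the $L^2$ distance which appears in (1). But (1) can overestimate $n_{\rm stat}$ by an unbounded factor. For a two-state chain with second eigenvalue $\beta$ it gives $\frac12\beta^n\sqrt{1/p-1}$, while $d(n)\le\beta^n$.

Every return law in our class belongs also to a birth-and-death chain, which we call the *companion chain*. Let $d_*(n)$ be its distance from stationarity. We prove that every chain in the class with this return law satisfies

$$d(2n)\le \min\Big\{20\,d_*(n)^{1/2},\ \tfrac12\,d_*(n)^{1/2}+92\,d_*(n)^{3/4}\Big\}. \tag{2}$$

The time factor 2, the exponent $1/2$ and the leading coefficient $1/2$ are best possible. In the other direction, no valid bound based on the return law can lie below $d_*(n)$. Thus the companion chain is the slowest one, up to a doubling of time and a change of tolerance.

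Two earlier results on finite chains are close to ours. If $S$ is a sum of independent geometric variables, one for each nontrivial eigenvalue *counted with multiplicity*, then $d(n)\le\Pr(S>n)$. This is due to Diaconis and Fill (1990) for birth-and-death chains, and to Jerison (2013), following Fill (2009) and Miclo (2010), for finite chains in our class. That bound is trivial until $n$ is about the number of states. Szehr, Reeb and Wolf (2015) bound convergence by interpolating $z^n$ in the Wiener algebra at the roots of the minimal polynomial, with prefactors depending on its degree.

We take from the latter paper the use of the Wiener algebra and of Blaschke products. However, our interpolation nodes are supplied by the companion chain and need not be eigenvalues, and our estimate has no prefactor depending on their number. Splitting the law of the chain into an $L^1$-small and an $L^2$-small part is also a known device (see, e.g., Lubetzky and Peres, 2016). The inference of other quantities from return times was studied by Benjamini et al. (2006).

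Section 2 fixes the notation. Section 3.1 describes the companion chain, and Sections 3.2 and 3.3 prepare the comparison with the initial chain. In Section 3.4 we prove (2) and extend it to other starting points. Sharpness is shown in Section 3.5. An example follows in Section 4, and final remarks in Section 5.

## 2. Basic definitions and facts

Let $(X_n)$ be a Markov chain on a general state space $\mathcal X$, with kernel $P$ and stationary law $\pi$. "Ergodic" means aperiodic and positive Harris recurrent. The total variation distance is $\|\nu-\pi\|=\sup_{\mathcal C}|\nu(\mathcal C)-\pi(\mathcal C)|$.

**Definition 1.** A set $\mathcal A$ is an *atom* if $P(x,\cdot)$ is the same for all $x\in\mathcal A$. The pair $(P,\mathcal A)$ is *admissible* if $P$ is ergodic, reversible and positive semidefinite on $L^2(\pi)$, and $\mathcal A$ is an atom with $0<p=\pi(\mathcal A)<1$.

**Definition 2.** Let $\zeta=\min\{n\ge1:X_n\in\mathcal A\}$. The *return law* is the law of $\zeta$ when $X_0\in\mathcal A$.

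From now on $(P,\mathcal A)$ is admissible. Put $f=1_{\mathcal A}/p$ and $d(n)=\frac12\|P^nf-1\|_{L^1(\pi)}$. This sequence is nonincreasing, and $d(n)=\|P^n(x,\cdot)-\pi\|$ for $x\in\mathcal A$ and $n\ge1$.

By the renewal equation, the return law and the sequence $u_n=\Pr_{\mathcal A}(X_n\in\mathcal A)$ determine each other. By the spectral theorem, $u_n=\int z^n\,\mu(dz)$, where $\mu$ is the spectral measure of $\sqrt p\,f$. It is a probability measure on $[0,1]$ with $\mu(\{1\})=p$. Hence the seminorm

$$[G]=\Big(\frac1p\int_{[0,1)}G^2\,d\mu\Big)^{1/2}$$

depends only on the return law. For a real continuous function $G$, the function $G(P)f$ has $\pi$-mean $G(1)$, and

$$\operatorname{Var}_\pi\big(G(P)f\big)=[G]^2. \tag{3}$$

We denote by $W$ the algebra of real power series $R(z)=\sum_{j\ge0}r_jz^j$ with $\|R\|_W=\sum_j|r_j|<\infty$.

Given *nodes* $\beta_1,\dots,\beta_k\in[0,1)$, let $S$ be a sum of $k$ independent geometric variables, the $i$-th of which equals $j\ge1$ with probability $(1-\beta_i)\beta_i^{j-1}$. For a fixed $n\ge0$ put

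$$q=\Pr(S>n),\qquad F(z)=\prod_{i=1}^k\frac{z-\beta_i}{1-\beta_i},\qquad G_n(z)=F(z)\,\mathbb E\big(z^{n-S};\,S\le n\big). \tag{4}$$

If $k=0$, then $S=0$ and $F=1$. For $|z|\ge1$ we have $\mathbb Ez^{-S}=1/F(z)$. So the polynomial $L_n=z^n-G_n$ satisfies

$$L_n(z)=F(z)\,\mathbb E\big(z^{n-S};\,S>n\big),\qquad |z|\ge1. \tag{5}$$

In particular $L_n(1)=q$ and $\deg L_n<k$. Thus $L_n$ is the remainder of $z^n$ on division by $F$.

We use two standard facts about polynomials orthogonal with respect to a measure on $[0,1]$ (see Chihara, 1978). If the degree is smaller than the number of support points, the zeros lie in $(0,1)$. If the leading coefficients are positive, multiplication by $z$ is given by a three-term recurrence with nonnegative coefficients, and the off-diagonal ones are positive.

## 3. Diagnosis by means of the companion chain

### 3.1. Introducing the companion chain

Let $\mu$ have $N+1$ support points, where $1\le N\le\infty$. Let $\varphi_j$, for integers $0\le j\le N$, be its orthonormal polynomials with positive leading coefficients. Then $\varphi_j(1)>0$. The *companion chain* is defined by

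$$P_*(i,j)=\frac{\varphi_j(1)}{\varphi_i(1)}\int z\varphi_i\varphi_j\,d\mu,\qquad \pi_*(j)=p\,\varphi_j(1)^2,$$

and we put $d_*(n)=\|P_*^n(0,\cdot)-\pi_*\|$. This is the correspondence of Karlin and McGregor (1959). We recall the properties which we need.

**Lemma 1.** *$P_*$ is a birth-and-death kernel with stationary law $\pi_*$. The pair $(P_*,\{0\})$ is admissible and has the same return law as $(P,\mathcal A)$. Moreover, $P_*$ maps bounded nonincreasing functions to nonincreasing functions.*

*Proof.* The matrix $P_*$ is tridiagonal, with positive entries on its three diagonals. With $Q_j=\varphi_j/\varphi_j(1)$ we have $zQ_i=\sum_jP_*(i,j)Q_j$ in $L^2(\mu)$. Since $\mu(\{1\})>0$, we may evaluate this at $z=1$, so the rows sum to one.

Parseval's identity for $1_{\{1\}}$ gives $\sum_j\pi_*(j)=1$, and detailed balance is immediate. Hence $P_*$ is ergodic. It is unitarily equivalent to multiplication by $z$ on $L^2(\mu)$, so it is positive semidefinite.

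Iterating the recurrence gives, for every polynomial $G$,

$$G(P_*)(0,j)=\varphi_j(1)\int G\varphi_j\,d\mu. \tag{6}$$

In particular $P_*^n(0,0)=u_n$.

Finally, let $x=P_*(j,j+1)$ and $y=P_*(j+1,j)$. By the Cauchy–Schwarz inequality,
$$xy\le P_*(j,j)P_*(j+1,j+1)\le(1-x)(1-y).$$
So $x+y\le1$, which is the condition for a birth-and-death kernel to be stochastically monotone. ∎

The next lemma turns convergence of the companion chain into a choice of nodes. The truncated stationary laws in its proof are those used in the duality of Diaconis and Fill (1990).

**Lemma 2.** *Let $n\ge0$, $\varepsilon=d_*(n)$ and $0<\delta\le1/2$. There are nodes for which the quantities (4) satisfy*

$$q\le\varepsilon/\delta,\qquad [F]\le1,\qquad [G_n]^2\le\varepsilon/(1-\delta).$$

*Proof.* Let $H_j=\pi_*([0,j])$, let $\pi_j$ be $\pi_*$ conditioned on $[0,j]$, and put

$$F_j(z)=\frac p{H_j}\sum_{i\le j}\varphi_i(1)\varphi_i(z).$$

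Then $F_j(1)=1$ and $[F_j]^2=1/H_j-1$. By (6), $F_j(P_*)(0,\cdot)=\pi_j$.

For a polynomial $G$ of degree at most $j$ we have $\int GF_j\,d\mu=pG(1)/H_j$. Hence the $F_j$ are orthogonal with respect to $(1-z)\mu(dz)$, a measure with $N$ support points. For $j<N$ the zeros of $F_j$ lie in $(0,1)$. If $N<\infty$, the zeros of $F_N$ are these $N$ support points.

Fix a finite $k\le N$ and take the zeros of $F_k$ as nodes, so that $F=F_k$. For $j<k$, the polynomial $zF_j$ is a nonnegative combination of $F_{j-1},F_j,F_{j+1}$, where $F_{-1}=0$. Starting from $F_0=1$ and reducing modulo $F_k$ after each multiplication by $z$, we get

$$L_n=\sum_{j<k}w_jF_j,\qquad w_j\ge0,\qquad\sum_{j<k}w_j=q.$$

Therefore

$$P_*^n(0,\cdot)=\sum_{j<k}w_j\pi_j+\gamma,\qquad \gamma=G_n(P_*)(0,\cdot)=\mathbb E\big(\pi_kP_*^{\,n-S};\,S\le n\big). \tag{7}$$

By reversibility and Lemma 1, the density $g=d\gamma/d\pi_*$ is nonincreasing. It takes values in $[0,1/H_k]$ and has mean $\bar g=1-q$. For every $i$, (7) gives

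$$\varepsilon\ge\sum_{j<k}w_j\big(\pi_j([0,i])-H_i\big)+\big(\gamma([0,i])-\bar gH_i\big). \tag{8}$$

Every term on the right is nonnegative, because all the densities involved are nonincreasing.

Now choose $k=\min\{j:H_j\ge1-\delta\}$. Then $[F]^2\le\delta/(1-\delta)\le1$. If $k=0$, then $q=0$. Otherwise (8) with $i=k-1$ gives $\varepsilon\ge q(1-H_{k-1})\ge q\delta$.

The set $\{g>\bar g\}$ is an initial segment, so (8) also gives
$$\pi_*\big((g-\bar g)_-\big)=\pi_*\big((g-\bar g)_+\big)\le\varepsilon .$$
Applying (3) to the companion chain, we conclude that

$$[G_n]^2=\operatorname{Var}_{\pi_*}(g)\le(1/H_k-\bar g)\,\varepsilon+\bar g\,\varepsilon\le\varepsilon/(1-\delta).\qquad∎$$

If $N<\infty$, we may also take $k=N$ in (7). Then $\gamma=(1-q)\pi_*$, and we recover the bound of Diaconis and Fill:

$$d_*(n)\le\Pr(S>n)\quad\text{when the nodes are the points of }\operatorname{supp}\mu\setminus\{1\}. \tag{9}$$

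### 3.2. A bound for the initial chain

The number

$$c(n)=\inf_{R\in W}\Big(\|R\|_W+\tfrac12\,[z^n-R]\Big)$$

depends only on the return law. The choice $R=0$ gives the right-hand side of (1), and $R=z^n$ gives $c(n)\le1$.

**Lemma 3.** *For every $n\ge0$ we have $d(n)\le c(n)$.*

*Proof.* Let $R=\sum_j r_jz^j$ and $G=z^n-R$. Then

$$P^nf-1=\sum_jr_j(P^jf-1)+\big(G(P)f-G(1)\big).$$

Each $P^jf-1$ has $L^1(\pi)$ norm at most 2. By (3), the last term has $L^1(\pi)$ norm at most $[G]$. ∎

### 3.3. An interpolation lemma

We now construct the series $R$ to be used in Lemma 3. This is where the doubling of time appears.

**Lemma 4.** *For any nodes and any $n\ge0$ there is $R\in W$ such that $z^{2n}-R$ vanishes at the nodes, counted with multiplicity, and*

$$\|R\|_W\le120\Pr(S>n).$$

*Proof.* If $k=0$ or $q=0$, take $R=0$. (If $q=0$, all nodes are zero and $k\le n$.) If $k=1$, take the constant $R=\beta_1^{2n}=q^2$. If $q\ge1/120$, take $R=z^{2n}$.

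So assume $k\ge2$ and $0<q<1/120$. Put

$$B(z)=\prod_i\frac{z-\beta_i}{1-\beta_iz}=\sum_{l\ge0}b_lz^l,\qquad \theta_i=\frac{1+\beta_i}{1-\beta_i},\qquad v_i=\frac{\beta_i}{(1-\beta_i)^2},$$

and let $D=\sum_i\theta_i$ and $\sigma^2=\sum_iv_i$. Note that $\theta_i^2=1+4v_i$.

*Step 1: an exponential moment.* We use the familiar fact that the Chernoff bound can be reversed for log-concave laws. Convolutions and tail sums preserve log-concavity, so $q_j=\Pr(S>j)$, $j\in\mathbb Z$, is log-concave. Define $s$ by $e^{-2s}=q_n/q_{n-1}$. Then $q_j\le qe^{-2s(j-n)}$ for all $j$, and $s>0$ because $q_{-1}=1>q$. It follows that $\Pr(S-n-1>t)\le qe^{-2st}$ for all real $t$. Hence

$$\mathbb Ee^{s(S-n-1)}\le\int_0^\infty\min(1,q/x^2)\,dx=2\sqrt q.$$

In particular $\beta_ie^s<1$ for all $i$. A computation for each factor gives

$$\frac{(\mathbb Ee^{sS})^2}{B(e^s)}=\prod_i\frac{e^s}{1-2v_i(\cosh s-1)}\ge e^{2s}(1+\sigma^2s^2).$$

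Thus $\lambda=B(e^s)e^{-2ns}$ satisfies

$$\lambda(1+\sigma^2s^2)\le4q. \tag{10}$$

By convexity of $\operatorname{artanh}$ on $[0,1)$,
$$\log B(e^s)=\sum_i2\operatorname{artanh}\big(\theta_i\tanh(s/2)\big)\ge Ds.$$
Since $\lambda<1/e$, we obtain

$$e^{-(2n-D)s}\le\lambda,\qquad 2n-D\ge1/s. \tag{11}$$

*Step 2: the coefficients of $B$.* Let $s_0=\min(s,1)$. We claim that for $j\ge0$

$$|b_{2n+j}|\le1.35\,\lambda s_0e^{-s_0j},\qquad|b_{2n+j+1}-b_{2n+j}|\le4.61\,\lambda s_0^2e^{-s_0j}. \tag{12}$$

For $w=x+\mathrm iy$ with $x>0$, the $i$-th factor of $B(e^w)$ has squared modulus $(1+T_i)/(1-T_i)$, where

$$T_i=\frac{\theta_i\sinh x}{\cosh x+2v_i(\cosh x-\cos y)}.$$

This is largest at $y=0$, so $|B(e^{s+\mathrm iy})|\le B(e^s)$. If $s>1$, Cauchy's estimate gives $|b_{2n+j}|\le\lambda e^{-j}$, and (12) follows.

Let $s\le1$. The function $x\coth x-x^2/3$ decreases on $(0,\infty)$, as the partial fraction expansion of $\coth$ shows. Therefore

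$$\theta_i\coth(\theta_ix)\sinh x\le\cosh x+\tfrac43v_i\,x\sinh x.$$

If $0<x\le\pi/2$ and $x\le|y|\le\pi$, then
$$\tfrac23x\sinh x\le x^2\le\cosh x-\cos x\le\cosh x-\cos y.$$
In this region we thus have $T_i\le\tanh(\theta_ix)$, and consequently $|B(e^w)|\le e^{Dx}$.

Let $\Gamma$ be the path $x=\max(s,|y|/2)$, $-\pi\le y\le\pi$. The poles of $B(e^w)$ in the strip $|y|\le\pi$ are real and larger than $s$, so

$$b_l=\frac1{2\pi\mathrm i}\int_\Gamma B(e^w)e^{-lw}\,dw.$$

On the vertical part of $\Gamma$, which has length $4s$, we have $|B(e^w)e^{-2nw}|\le\lambda$. On the two slanted parts $|dw|=\sqrt5\,dx$, and (11) gives $|B(e^w)e^{-2nw}|\le\lambda e^{-(x-s)/s}$. Everywhere on $\Gamma$ we have $|e^{-jw}|\le e^{-sj}$ and $|e^{-w}-1|\le|w|\le\sqrt5\,x$. Integration gives (12), with the constants

$$\frac{4+2\sqrt5}{2\pi}<1.35,\qquad\frac{4\sqrt5+20}{2\pi}<4.61.$$

*Step 3: the interpolant.* On the unit circle define

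$$V(z)=\sum_{j\in\mathbb Z}b_{2n+|j|}\,z^j,\qquad R=BV.$$

There we have $z^{2n}/B(z)=z^{2n}B(1/z)=\sum_lb_lz^{2n-l}$. This series and $V$ have the same coefficients at all nonpositive powers. Hence $U=V-z^{2n}/B$ belongs to $W$. So $R=z^{2n}+BU$ belongs to $W$, and $z^{2n}-R$ vanishes at the nodes.

To bound $\|R\|_W$ we use Carlson's inequality in its weighted Cauchy–Schwarz form. Let $\|\cdot\|_2$ be the $L^2$ norm for normalized arc length. Since $\sum_j(1+s_0^2(j-D)^2)^{-1}\le(1+\pi)/s_0$, we have

$$\|R\|_W\le\sqrt{(1+\pi)/s_0}\,\big(\|R\|_2+s_0\|zR'-DR\|_2\big). \tag{13}$$

On the circle $|B|=1$. With $t=|1-z|\le2$ we also have $\theta_i^2t^2\le4(1+v_it^2)$, and so

$$0\le D-\frac{zB'}B=\sum_i\frac{\theta_iv_it^2}{1+v_it^2}\le2\sigma^2t.$$

Thus $\|R\|_2=\|V\|_2$ and
$$\|zR'-DR\|_2\le\|zV'\|_2+2\sigma^2\|(1-z)V\|_2.$$

We now use (12), the bound $s_0\coth s_0\le\coth 1<1.314$, and

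$$\sum_{j\in\mathbb Z}e^{-2s_0|j|}=\coth s_0,\qquad\sum_{j\in\mathbb Z}j^2e^{-2s_0|j|}=\frac{\coth s_0}{2\sinh^2s_0}.$$

They give

$$\|V\|_2\le1.55\,\lambda s_0^{1/2},\qquad s_0\|zV'\|_2\le1.1\,\lambda s_0^{1/2},\qquad\|(1-z)V\|_2\le7.02\,\lambda s_0^{3/2}.$$

By (13) and (10),

$$\|R\|_W\le2.04\,\lambda\,(2.65+14.04\,\sigma^2s_0^2)\le30\,\lambda(1+\sigma^2s^2)\le120\,q.\qquad∎$$

### 3.4. Finding the value of $n_{\rm stat}$

**Theorem 1.** *For every admissible pair and every $n\ge0$, with $\varepsilon=d_*(n)$,*

$$d(2n)\le c(2n)\le\min\Big\{20\,\varepsilon^{1/2},\ \tfrac12\,\varepsilon^{1/2}+92\,\varepsilon^{3/4}\Big\}.$$

*Proof.* Fix $0<\delta\le1/2$. Take the nodes from Lemma 2 and the series $R$ from Lemma 4. Write

$$z^{2n}-R=z^nG_n+Z,\qquad Z=z^nL_n-R.$$

Both $z^{2n}-R$ and $G_n$ vanish at the nodes. So $Z/F$ is analytic in the unit disc and continuous on its closure. On the unit circle $|F|\ge1$, and $|L_n/F|\le q$ by (5). The maximum principle gives $|Z|\le121\,q\,|F|$ on $[0,1]$. Hence

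$$c(2n)\le120\,q+\tfrac12[G_n]+\tfrac{121}2\,q\,[F]\le\frac{181\,\varepsilon}\delta+\frac{1+\delta}2\sqrt\varepsilon,$$

where we used $(1-\delta)^{-1/2}\le1+\delta$.

If $\varepsilon\le1/400$, the choice $\delta=1/2$ gives the first bound, and for $\varepsilon=0$ it gives both. If $0<\varepsilon\le1/256$, the choice $\delta=2\varepsilon^{1/4}$ gives the second. For larger $\varepsilon$ the respective bound exceeds $1\ge c(2n)$. Lemma 3 completes the proof. ∎

When $\mu$ has finite support there is a simpler statement. Unlike the bound of Jerison (2013), it ignores multiplicities, as well as eigenvalues which do not appear in $(u_n)$.

**Corollary 1.** *Suppose that the pair is admissible and $\mu$ has finite support. Take the points of $\operatorname{supp}\mu\setminus\{1\}$ as nodes, each once. Then $d(2n)\le120\Pr(S>n)$.*

*Proof.* The series $R$ of Lemma 4 has $[z^{2n}-R]=0$. Apply Lemma 3. ∎

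We next turn to a starting point $x\notin\mathcal A$, with the same data as in Romaniuk (2007, Lemma 4). Consider all admissible pairs, with a starting point outside the atom, which have the given return law and the given law $\Pr_x(\zeta\in\cdot)$ of the first visit. Let $\bar d(n)$ be the supremum of their distances from stationarity at time $n$. This is the best bound which the data allow.

**Theorem 2.** *For $n\ge1$ and $l\ge0$,*

$$\bar d(n)\ge\max\{\Pr\nolimits_x(\zeta>n),\ d_*(n)\},\qquad \bar d(l+2n)\le\Pr\nolimits_x(\zeta>l)+20\sqrt{d_*(n)}.$$

*Proof.* For the upper bound, condition on $\zeta$ and use Theorem 1 and the monotonicity of $d$.

For the lower bound, first collapse $\mathcal A$ to a single point. This preserves the data and admissibility, because the new quadratic form is the old one restricted to functions constant on $\mathcal A$. Identify this point with the state 0 of the companion chain. For $0<t<1$, let $P_t$ agree with $P$ on $\mathcal C=\mathcal X\setminus\mathcal A$ and with $P_*$ on the states $j\ge1$, and put

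$$P_t(0,\cdot)=tP(0,\cdot)+(1-t)P_*(0,\cdot),\qquad\pi^t=t\pi+(1-t)\pi_*.$$

Both $\pi$ and $\pi_*$ give mass $p$ to 0. So the measure $\pi^t(dy)P_t(y,dy')$ is the mixture, with weights $t$ and $1-t$, of the corresponding measures for $P$ and $P_*$. Hence $P_t$ is reversible and positive semidefinite. It reaches 0 almost surely from every state, and $P_t(0,0)>0$, so it is ergodic. Its return law and its law of the first visit from $x$ are the given ones.

As $t\to0$, we have $\pi^t(\mathcal C)\to0$, while $P_t^n(x,\mathcal C)\ge\Pr_x(\zeta>n)$. This gives $\bar d(n)\ge\Pr_x(\zeta>n)$. Also $\pi^t(\mathcal C\cup[0,i])\to H_i$, while

$$P_t^n(x,\mathcal C\cup[0,i])\to\Pr\nolimits_x(\zeta>n)+\mathbb E_x\big(P_*^{\,n-\zeta}(0,[0,i]);\,\zeta\le n\big)\ge P_*^n(0,[0,i]).$$

The inequality holds because $P_*^j(0,[0,i])$ is nonincreasing in $j$, by Lemma 1. The same lemma shows that $P_*^n(0,\cdot)$ has a nonincreasing density, so $d_*(n)=\sup_i\big(P_*^n(0,[0,i])-H_i\big)$. ∎

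Let $n_*(\varepsilon)=\min\{n\ge1:d_*(n)\le\varepsilon\}$. Let $n_{\rm stat}(\varepsilon)$ be the least $n\ge1$ at which the data guarantee distance at most $\varepsilon$ for all admissible pairs. For a start in the atom, Lemma 1 and Theorem 1 give

$$n_*(\varepsilon)\le n_{\rm stat}(\varepsilon)\le2\,n_*(\varepsilon^2/400). \tag{14}$$

For a start outside it, put $l(\varepsilon)=\min\{l:\Pr_x(\zeta>l)\le\varepsilon\}$. Theorem 2 gives

$$\max\{l(\varepsilon),\,n_*(\varepsilon)\}\le n_{\rm stat}(\varepsilon)\le l(\varepsilon/2)+2\,n_*(\varepsilon^2/1600).$$

**Remark 1.** The proof of Theorem 1 works unchanged for any nonconstant initial density $f\in L^2(\pi)$, with $p=1/\pi(f^2)$. This covers renewal sets with a minorization $P(x,\cdot)\ge\kappa f(x)\nu(\cdot)$, where $d\nu=f\,d\pi$ and $\kappa>0$, when the chain is started from $\nu$. The regeneration probabilities $\kappa\langle f,P^nf\rangle_\pi$ then determine $\mu$. For reversible chains with negative spectrum, Theorem 1 can be applied to $P^2$.

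### 3.5. Sharpness

One might expect the companion chain to be slowest without any doubling of time. This is false.

**Theorem 3.** *Let $0<\eta<1$.*

*(a) There are an admissible pair on a finite space and an integer $n$ such that*
$$d_*(n)<\eta,\qquad d\big(\lceil(2-\eta)n\rceil\big)>1-\eta.$$

*(b) For every $m\ge1$ there is an admissible pair on three states such that $0<d_*(1)<\eta$ and $d(m)>\frac12\sqrt{d_*(1)}$.*

*Proof of (a).* We build a chain in which most eigenvalues do not appear in the return probabilities.

*Step 1: a late absorption law.* Let $\ell_j$ be the orthonormal Laguerre polynomials for the weight $e^{-x}$ on $(0,\infty)$, with positive leading coefficients. They satisfy
$$x\ell_j=(j+1)\ell_{j+1}+(2j+1)\ell_j+j\ell_{j-1}.$$
For a large integer $r$ put $m=r^2$, $k=2m+1$ and

$$\Lambda=r^{-1/2}\sum_{j=m-r+1}^m\ell_j.$$

The expansion of $(x-4m)\Lambda$ has at most $r$ coefficients of size $O(r^{1/2})$ and four of size $O(mr^{-1/2})$, and the rest vanish. Its squared norm is therefore $o(m^2)$. So if $\xi$ has density $\Lambda(x)^2e^{-x}$, then $\xi/m\to4$ in probability as $r\to\infty$. If $\xi'$ has the Gamma$(k,1)$ law, then $\xi'/m\to2$.

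Choose $c_1>2$ and $c_2<4$ with $(2-\eta)c_1<c_2$. Fix $r$ so that $\Pr(\xi'>c_1m)<\eta$ and $\Pr(\xi>c_2m)>1-\eta$.

For large $K$ let $\beta=e^{-1/K}$, and let $\rho$ be the probability law on $\{1,2,\dots\}$ given by

$$\rho(j)=\beta^j\psi(j),\qquad\psi(j)\propto\Lambda(j/K)^2+1/K.$$

Here $\psi$ is a positive polynomial of degree $k-1$. Let $S$ correspond to $k$ nodes equal to $\beta$. As $K\to\infty$, the law $\rho$ rescaled by $1/K$ converges to that of $\xi$, and $S/K$ converges in law to $\xi'$. Put $n=\lceil c_1mK\rceil$ and $n'=\lceil(2-\eta)n\rceil$, and fix $K$ so large that

$$\Pr(S+1>n)<\eta,\qquad\rho\big((n',\infty)\big)>1-\eta. \tag{15}$$

*Step 2: an absorbing chain.* We realize $\rho$ as a phase-type law (compare O'Cinneide, 1990). Define a kernel $T$ on $\{0,\dots,J+k\}$ as follows. The state 0 is absorbing. From $1\le j\le J$ the chain moves to $j-1$. From $j>J$ it stays with probability $\beta$, and otherwise moves to $j-1$.

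With $\Delta$ the forward difference, put $\alpha(0)=0$, $\alpha(j)=\rho(j)$ for $1\le j\le J$, and

$$\alpha(J+i)=\beta^{J+i}(1-\beta)^{-i}\,\Delta^{i-1}\psi(J+1),\qquad1\le i\le k.$$

Fix $J$ so large that all these differences are positive. From $J+i$, absorption occurs at time $J+l$ with probability $\binom{l-1}{i-1}(1-\beta)^i\beta^{l-i}$. Newton's formula
$$\psi(J+l)=\sum_{i=1}^k\binom{l-1}{i-1}\Delta^{i-1}\psi(J+1)$$
shows that $\alpha$ is a probability vector, and that the absorption time from $\alpha$ has law $\rho$.

For every $j\ne0$, the sequence $l\mapsto\alpha T^l(j)$ is $\beta^l$ times a polynomial of degree less than $k$. For $j\le J$ this holds because it equals $\rho(j+l)$, and for $j>J$ it follows from the binomial formula. Since $\alpha T^l$ has total mass one, we get
$$\alpha(T-\beta I)^k(T-I)=0.$$

The matrix $T$ is triangular, with eigenvalues $1$ (once), $\beta$ ($k$ times) and $0$ ($J$ times). Hence $\alpha\Pi=\alpha$, where $\Pi$ is the spectral projection of rank $k+1$ belonging to $\{\beta,1\}$.

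Now mix $\alpha$ with a small multiple of the point mass at 0. This makes $\alpha$ strictly positive, and it preserves both $\alpha\Pi=\alpha$ and the inequality

$$\alpha T^{n'-1}(0)<\eta, \tag{16}$$

which follows from (15).

*Step 3: a reversible approximation.* For small $t>0$ and $i>j$ put

$$T_t(i,j)=(1-t^{1/3})\,T(i,j)+t,\qquad T_t(j,i)=t^{i-j}\,T_t(i,j),$$

and choose the diagonal so that the rows sum to one. Then $T_t\to T$ as $t\to0$. All entries of $T_t$ are positive, and $T_t$ is reversible with respect to the probability law $\pi^t(j)\propto t^j$. Its symmetrization has diagonal entries at least $t^{1/3}-O(t)$ and off-diagonal entries $O(t^{1/2})$. So $T_t$ is positive definite for small $t$.

Let $\Pi_t$ be the spectral projection of $T_t$ for its $k+1$ eigenvalues near $\{\beta,1\}$. Then $\Pi_t\to\Pi$ and $\Pi_t1=1$. So $\alpha_t=\alpha\Pi_t$ tends to $\alpha$, and is a positive probability vector for small $t$. Since $\Pi_t$ is self-adjoint on $L^2(\pi^t)$, the density $f_t=\alpha_t/\pi^t$ lies in the range $\mathcal E_t$ of $\Pi_t$.

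*Step 4: attaching the atom.* We add a state $a$ by a construction similar to the splitting of Nummelin (1978). For small $\omega>0$ put

$$P(a,a)=t,\qquad P(a,j)=(1-t)\alpha_t(j),$$
$$P(i,a)=\omega f_t(i),\qquad P(i,j)=T_t(i,j)-\omega f_t(i)\alpha_t(j).$$

This is a stochastic matrix with positive entries. It is reversible with respect to $\pi\propto\pi^t+\frac\omega{1-t}\delta_a$. As $\omega\to0$, its eigenvalues tend to $t$ and to those of $T_t$. Hence $(P,\{a\})$ is admissible for small $\omega$.

Extend the functions in $\mathcal E_t$ by zero at $a$. For $g\in\mathcal E_t$ we have

$$P1_a=t1_a+\omega f_t,\qquad Pg=(1-t)\alpha_t(g)1_a+T_tg-\omega\,\alpha_t(g)f_t.$$

So $\operatorname{span}(1_a)\oplus\mathcal E_t$ is invariant under $P$, and $\mu$ is carried by the $k+2$ eigenvalues of $P$ on this space. One of them is 1. As $\omega\to0$ and then $t\to0$, the others tend to $\beta$ ($k$ times) and $0$ (once).

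Adding nodes only increases the sum in (9). Hence, in this iterated limit, (15) gives
$$\limsup d_*(n)\le\Pr(S+1>n)<\eta.$$
In the same limit, (16) gives

$$d(n')\ge\pi(0)-P^{n'}(a,0)\to1-\alpha T^{n'-1}(0)>1-\eta.$$

*Proof of (b).* Fix $0<b<\sqrt\eta$, and let $p>0$ be small. On $\{a,+,-\}$, let $\nu_\pm$ put mass $(1\pm b)p$ at $a$ and the remaining mass at $\pm$. Define

$$\pi=\tfrac12(\nu_++\nu_-),\qquad\pi(x)P(x,y)=\tfrac12\big(\nu_+(x)\nu_+(y)+\nu_-(x)\nu_-(y)\big).$$

The pair $(P,\{a\})$ is admissible. As $p\to0$, the states $\pm$ become absorbing, $P(a,\pm)\to(1\pm b)/2$ and $\pi(\pm)\to1/2$. So $d(m)\to b/2$.

Both $u_1$ and $u_2$ equal $(1+b^2)p+O(p^2)$. Thus $P_*(0,1)=1-u_1\to1$, and

$$\pi_*(1)=\frac{p(1-u_1)^2}{u_2-u_1^2}\to\frac1{1+b^2}.$$

Hence $d_*(1)\to b^2/(1+b^2)<b^2$, and the claim holds for small $p$. ∎

In part (a) we bounded $d_*(n)$ through (9). The same examples therefore show that the factor 2 in Corollary 1 cannot be reduced.

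## 4. Example of application

Take $4M$ states, with $M$ states of each of the weights $1,2,3,4$, and let $\pi$ be proportional to the weights. For $M=2$ this is the target used by Romaniuk (2007). We run the independent Metropolis–Hastings algorithm with uniform proposals. The atom and starting point is a state of weight 2, so $p=1/(5M)$.

Let $E_w$ be the kernel which resamples from $\pi$ within the set of states of weight at most $w$, and leaves the other states fixed. Comparing entries gives

$$P=\tfrac18\,(E_1+E_2+E_3+5E_4),$$

in agreement with the spectral analysis of Liu (1996). The $E_w$ are nested orthogonal projections, so

$$u_n=\frac1{5M}+\frac2{15M}\Big(\frac38\Big)^n+\frac1{3M}\Big(\frac14\Big)^n+\Big(1-\frac2{3M}\Big)\Big(\frac18\Big)^n.$$

We compare three bounds which use only this sequence.

The renewal bound of Romaniuk (2007, Lemma 4), which estimates $2d(n)$, is at least $p\,\mathbb E_{\mathcal A}(\zeta-n)_+\ge1-n/(5M)$. It requires a number of steps of order at least $M$.

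The right-hand side of (1) is at least $\frac12\,8^{-n}\sqrt{5M-10/3}$. It requires a number of steps of order $\log M$.

In Lemma 3, let $R$ be the Lagrange interpolant of $z^n$ at $3/8$, $1/4$ and $1/8$. The three Lagrange basis polynomials have $W$-norms 45, 99 and 55, so

$$d(n)\le45\,(3/8)^n+99\,(1/4)^n+55\,(1/8)^n$$

for every $M$. This certifies $d(12)<4\cdot10^{-4}$. For comparison, the states of weight 4 have total probability $\frac25\big(1-(3/8)^n\big)$ at time $n$. Hence $d(n)\ge\frac25(3/8)^n$, and the chain needs at least 8 steps to reach this tolerance.

## 5. Concluding remarks

For positive reversible chains started in an atom, the best $n_{\rm stat}$ which the return law can certify is the mixing time of a single birth-and-death chain, up to the losses in (14). Theorem 3 shows that both the doubling of time and the squaring of the tolerance are necessary in general. The constants 20, 92 and 120 have not been optimized.

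We have assumed that the laws of the visits are known exactly. The results describe the information contained in these laws, and do not cover the error made in estimating them from a finite trajectory.

We have also used only one atom. The secondary chain of Romaniuk (2007) on two atoms, together with its holding times, determines a matrix-valued spectral measure. The associated block Jacobi matrix need not be a Markov kernel, and we do not know what should replace the companion chain in that case.
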